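\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{property}{Property}

\newcommand{\SPECC}{\textnormal{\textsc{SPECC}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Grow}{\textnormal{\textsc{Grow}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Nested Approximations for\\ Edge-Colored Clustering with Node Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
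Soft-penalized edge-colored clustering asks for a cheapest set of edges and nodes whose deletion from a hypergraph leaves no two overlapping edges of different colors. A parameter $\gamma$ scales the price of nodes. Sairam, Yalam, and Veldt gave a \emph{nested} 3-approximation, in which the deleted edges grow and the deleted nodes shrink as $\gamma$ increases. It takes $O(t\mu)$ time for $t$ parameters on a hypergraph of size $\mu$. We prove that the best possible ratio for nested solutions is exactly 2. One deterministic algorithm finds nested 2-approximate solutions for all $\gamma\ge0$ at once, in total time $\mu^{1+o(1)}$ for polynomially bounded integer weights. No smaller ratio is possible, even with two colors, unit weights, and unlimited computation. For every fixed $\eps>0$ we also give a combinatorial nested $(2+\eps)$-approximation that runs in $O(\mu+nt)$ time on $n$ nodes, which improves both the ratio and the running time bound of the earlier algorithm.
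\end{abstract}

\section{Introduction}
Edge-Colored Clustering (ECC) is a model for sorting objects into categories when the data records labeled group interactions~\cite{angel,amburg}. Objects are the nodes of a hypergraph, interactions are its edges, and labels are edge colors. For instance, ingredients form recipes, and each recipe belongs to a cuisine. The task is to discard edges of least total weight so that every node meets at most one color, which then becomes its category.

Some objects, such as salt in the recipe example, fit no category and are better removed as outliers~\cite{crane,lee}. Sairam, Yalam, and Veldt~\cite{syv} model this with Soft-Penalized ECC (\SPECC), where a node $v$ may be deleted at price $\gamma w(v)$. Varying $\gamma$ ranks the nodes by the highest price at which they are still deleted. For this ranking to describe the solutions consistently, they must be \emph{nested}: as $\gamma$ rises, a deleted edge stays deleted and a kept node stays kept. For a single $\gamma$ and $k$ colors, they obtain a $(2-2/k)$-approximation. For nested solutions they obtain ratio 3~\cite[Theorem~9]{syv}, which to our knowledge is the best known. They point out that it is unclear for which ratios nested solutions exist at all.

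\paragraph{Our work: the optimal ratio for nested deletions.}
We show that the answer is 2, and that this ratio can be attained quickly. Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering
\caption{Nested approximations for \SPECC{} on a hypergraph with $n$ nodes and size $\mu=\sum_e|e|$. All algorithms are deterministic. The bound $\mu^{1+o(1)}$ is for polynomially bounded integer weights. By Theorem~\ref{thm:lower}, no ratio below 2 is possible.}
\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
 & Ratio & Parameters handled & Total time\\
\midrule
Sairam, Yalam, and Veldt~\cite{syv} & $3$ & $t$ given values & $O(t\mu)$\\
Theorem~\ref{thm:flow} & $2$ & all $\gamma\ge0$ & $\mu^{1+o(1)}$\\
Theorem~\ref{thm:comb} & $2+\eps$ & $t$ given values & $O(\mu/\eps^4+nt/\eps^2)$\\
\bottomrule
\end{tabular}
\end{table}

The factor 3 in~\cite{syv} arises because a dual variable can be charged for two edges and one node. Our algorithms allow the dual load of a node to be moved while that node is still deleted. They delete a set of edges only when the nodes that remain deleted place no load, or little load, on it. A unit of dual value then pays for two edges or for one node, but not for all three.

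Section~\ref{sec:ratio} develops this idea with linear programming (LP). The argument covers the more general bipartite hypergraph vertex cover problem of~\cite[Theorem~8]{syv}, and improves that ratio from 3 to 2 as well. The same section proves the matching lower bound. It holds already for $k=2$, where each single $\gamma$ can be solved exactly in polynomial time, so the loss is due to nestedness alone. Section~\ref{sec:fast} uses the structure of colors to replace the LPs by flows and gives the two fast algorithms.

\section{Preliminaries and related work}
\label{sec:prelim}
The input is a hypergraph $H=(V,E,C,\ell)$ with colors $C=[k]$, an edge coloring $\ell\colon E\to C$, and weights $w\colon V\cup E\to\mathbb{Q}_{\ge0}$. Parallel edges are allowed. We write $n=|V|$, $d_v$ for the degree of $v$, and $\mu=\sum_v d_v$. For a set $S$ let $w(S)=\sum_{x\in S}w(x)$, and for a nonnegative vector $y$ let $|y|$ be the sum of its entries.

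A \emph{bad triplet} $\{v,e,f\}$ consists of two edges of different colors and a node that lies in both. A solution to \SPECC{} is a pair $D_E\subseteq E$, $D_V\subseteq V$ that meets every bad triplet, and it costs $w(D_E)+\gamma w(D_V)$. The least cost $\OPT(\gamma)$ is nondecreasing in $\gamma$.

\begin{property}[\cite{syv}]
An algorithm is a \textbf{nested $p$-approximation} if, given $0\le\gamma_1<\dots<\gamma_t$, it outputs solutions $(D_E^{(i)},D_V^{(i)})$ such that the $i$th costs at most $p\cdot\OPT(\gamma_i)$ at parameter $\gamma_i$, and
\[
D_E^{(1)}\subseteq\dots\subseteq D_E^{(t)},\qquad D_V^{(1)}\supseteq\dots\supseteq D_V^{(t)}.
\]
\end{property}

For $D\subseteq E$, let $\kappa_v(D)$ count the colors of the edges outside $D$ that contain $v$. The nodes that must be deleted along with $D$ are $K(D)=\{v:\kappa_v(D)\ge2\}$, and we write
\[
\cost_\gamma(D)=w(D)+\gamma\, w(K(D)).
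\]
Since $K(D)$ shrinks as $D$ grows, a nested algorithm only needs to produce an increasing chain of edge sets.

\paragraph{Prior algorithms for ECC.}
Without node deletions, Veldt~\cite{veldt} gave a $(2-2/k)$-approximation by LP rounding, as well as linear-time 2-approximations. Han and Veldt~\cite{han} reached $2-2/k$ with one minimum cut. Crane et al.~\cite{crane} introduced a variant with a hard budget on node deletions, and Lee, Shin, and An~\cite{lee} gave primal-dual algorithms for it. Our flow network has a vertex for each node--color pair, as in~\cite{han}, and caps the load on each color, as in the dual LP of~\cite{lee}.

\paragraph{Prize-collecting and incremental covering.}
Our 2-approximations prove inequalities of the form
\begin{equation}
\label{eq:lmp}
w(D)+2\gamma\, w(K(D))\le 2\,\OPT(\gamma).
\end{equation}
This is known as a Lagrangian multiplier preserving guarantee~\cite{jv,kps}. If every node has degree 2, then \SPECC{} is a prize-collecting vertex cover problem, and the usual primal-dual analysis gives~\eqref{eq:lmp}. The difficulty in general is that a node can remain deleted after many of its bad triplets have been resolved by edge deletions.

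Nested solutions are the subject of incremental approximation~\cite{lin}. Balig\'acs et al.~\cite{baligacs} recently studied incremental fractional vertex cover on trees, where edges arrive in a known order and there are no penalties. Parametric minimum cuts are nested when the parameter acts monotonically on source and sink arcs~\cite{ggt}. In the cut formulation of two-color \SPECC{} it acts on interior arcs, so that result does not apply.

\section{The best ratio for nested deletions}
\label{sec:ratio}

\subsection{A nested 2-approximation for bipartite hypergraph vertex cover}
Let $\mathcal H=(\mathcal V_r\cup\mathcal V_b,\mathcal E)$ be a hypergraph in which every hyperedge has two red nodes from $\mathcal V_r$ and one blue node from $\mathcal V_b$. A red node $r$ costs $w_r\ge0$ and a blue node $b$ costs $\gamma w_b\ge0$. As observed in~\cite{syv}, \SPECC{} is a vertex cover problem of this kind: take $\mathcal V_r=E$ and $\mathcal V_b=V$, and let $\mathcal E$ be the bad triplets. We extend our notation accordingly. Thus $\OPT(\gamma)$ is the least cost of a vertex cover, and for $D\subseteq\mathcal V_r$ the set $K(D)$ consists of the blue nodes of the hyperedges disjoint from $D$.

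For $\mathcal F\subseteq\mathcal E$ and red weights $\hat w\ge0$, the relaxation $\mathrm{LP}(\mathcal F,\hat w,\gamma)$ and its dual are
\[
\begin{aligned}
\min\ &\textstyle\sum_{r}\hat w_rx_r+\gamma\sum_b w_bx_b\\
\text{s.t. }&\textstyle\sum_{a\in h}x_a\ge1\quad\forall h\in\mathcal F\\
&x\ge0
\end{aligned}
\hspace{50pt}
\begin{aligned}
\max\ &\textstyle\sum_{h\in\mathcal F}z_h\\
\text{s.t. }&\textstyle\sum_{h\ni r}z_h\le\hat w_r\quad\forall r\in\mathcal V_r\\
&\textstyle\sum_{h\ni b}z_h\le\gamma w_b\quad\forall b\in\mathcal V_b\\
&z\ge0.
\end{aligned}
\]
Algorithm~\ref{alg:lp} takes every red node in the support of an optimal solution and pays for it by complementary slackness, in the manner of Hochbaum~\cite{hochbaum}. It then reduces weights as in the local-ratio method~\cite{bye}. The important point is that it keeps only the dual values of blue nodes that have just left the cover. The others are discarded and computed again in the next round.

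\begin{algorithm}[t]
\caption{Nested vertex cover by freezing dual values}
\label{alg:lp}
\begin{algorithmic}[1]
\Require Hypergraph $\mathcal H$, weights $w$, parameters $0\le\gamma_1<\dots<\gamma_t$
\Ensure Vertex covers $D_i\cup K(D_i)$ with $D_1\subseteq\dots\subseteq D_t$
\State $D_0\gets\varnothing$; \ $\hat w_r\gets w_r$ for all $r\in\mathcal V_r$
\For{$i=1,\dots,t$}
\State $\mathcal E_i\gets\{h\in\mathcal E: h\cap D_{i-1}=\varnothing\}$
\State Find basic optimal solutions $x$ and $z$ of $\mathrm{LP}(\mathcal E_i,\hat w,\gamma_i)$ and its dual
\State $D_i\gets D_{i-1}\cup\{r\in\mathcal V_r:x_r>0\}$
\For{each $h\in\mathcal E_i$ whose blue node is not in $K(D_i)$}
\State \emph{Freeze} the value $z_h$, and subtract it from $\hat w_r$ for both red nodes $r\in h$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:lp}
Algorithm~\ref{alg:lp} runs in polynomial time, and for every $i\in[t]$,
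\[
w(D_i)+2\gamma_i\,w(K(D_i))\le2\,\OPT(\gamma_i).
\]
In particular, it is a nested 2-approximation for \SPECC.
\end{theorem}
\begin{proof}
Consider round $i$. Let $F$ be the sum of all values frozen in rounds $1,\dots,i$, and let $U$ be the sum of the values $z_h$ of round $i$ that are not frozen.

Take $b\in K(D_i)$. It lies in a hyperedge of $\mathcal E_i$ whose two red nodes have $x$-value zero, so $x_b\ge1$. Complementary slackness has two consequences. First, $\sum_{h\ni b}z_h=\gamma_iw_b$. Summing over $b\in K(D_i)$ gives $U=\gamma_iw(K(D_i))$. Second, every $h\ni b$ with $z_h>0$ satisfies $\sum_{a\in h}x_a=1$, so both its red nodes have $x$-value zero.

Now take a red node $r$ with $x_r>0$. Its dual constraint is tight, and by the second consequence every positive value in that constraint is frozen. Hence $\hat w_r$ becomes zero. By induction on $i$, the weight $w_r$ of each $r\in D_i$ equals the sum of the frozen values on hyperedges containing $r$. Every hyperedge has two red nodes, so $w(D_i)\le2F$.

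We claim that the values counted in $F$ and $U$ together form a feasible dual solution for $\mathrm{LP}(\mathcal E,w,\gamma_i)$. The red constraints hold because round $i$ respects the weights $\hat w$ left by the earlier frozen values. A blue node that receives frozen values in round $j\le i$ lies in no hyperedge of a later round and has no unfrozen values in round $j$. Its load is therefore at most $\gamma_jw_b\le\gamma_iw_b$. Any other blue node has load only from round $i$. This proves the claim, so $F+U\le\OPT(\gamma_i)$, and the stated inequality follows.

Finally, the solutions are basic, so each round multiplies the common denominator of the data by at most a subdeterminant of a $0/1$ matrix. All numbers therefore have polynomial length.
\end{proof}

\subsection{A matching lower bound}
Vertex cover on a star whose edges arrive over time is the ski rental problem (see, e.g., Wang and Wong~\cite{wang}). We simulate the arrivals by giving the nodes widely separated weights, so that they become too expensive to delete one at a time.

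\begin{theorem}
\label{thm:lower}
For every $t\ge2$ there are a \SPECC{} instance with two colors and unit weights, and parameters $\gamma_1<\dots<\gamma_t$, such that every nested family of solutions has ratio at least $2-2^{1-t}$ at some $\gamma_i$. Hence no nested $p$-approximation exists for $p<2$, regardless of running time.
\end{theorem}
\begin{proof}
We first use integer weights. Let $M=2^{t+2}$, and take nodes $v_1,\dots,v_t$ with $w(v_j)=M^{2(t-j)}$. The edge $e_0=\{v_1,\dots,v_t\}$ has color 1 and weight $2^t$. For $j\in[t]$, the edge $e_j=\{v_j\}$ has color 2, with weight $2^{t-j}$ if $j<t$ and weight $M$ if $j=t$. Let $\gamma_i=M^{1-2(t-i)}$, so that deleting $v_j$ at parameter $\gamma_i$ costs $M^{2(i-j)+1}$.

For $0\le i<t$ put $s_i=w(\{e_1,\dots,e_i\})=2^t-2^{t-i}$. Deleting $e_0$ shows that $\OPT(\gamma_i)\le2^t$ for every $i$. For $1\le i<t$, deleting $e_1,\dots,e_i$ and $v_{i+1},\dots,v_t$ shows that $\OPT(\gamma_i)\le s_i+2/M$.

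Consider a nested family. We may assume that each solution costs less than $M$, since otherwise its ratio is at least 4. Then solution $i$ keeps $v_1,\dots,v_i$ and $e_t$. In particular, solution $t$ deletes $e_0$. Let $i$ be the first index at which $e_0$ is deleted. If $i>1$, solution $i-1$ must delete $e_1,\dots,e_{i-1}$, and by nestedness so does solution $i$. Thus solution $i$ costs at least
\[
2^t+s_{i-1}=2^{t+1}-2^{t-i+1}.
\]
If $i=t$, its ratio is at least $(2^{t+1}-2)/2^t=2-2^{1-t}$. If $i<t$, the displayed quantity equals $2s_i$, and the ratio is at least $2s_i/(s_i+2/M)\ge2-4/M>2-2^{1-t}$.

To obtain unit weights, replace every node or edge $x$ by $w(x)$ copies, where a copy of $v$ lies in a copy of $e$ exactly when $v\in e$. (Adding a private node to each edge makes the edges distinct, if desired.) The optima do not increase. Given a nested family for the new instance, delete an original node or edge exactly when all its copies are deleted. This gives a feasible nested family for the original instance at no greater cost, so the bound carries over.
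\end{proof}

\section{Fast algorithms for nested deletions}
\label{sec:fast}
Two obstacles stand between Algorithm~\ref{alg:lp} and a fast method for \SPECC.

\paragraph{Challenge 1: the size of the LPs.}
There may be far more than $\mu$ bad triplets, and one LP is solved for every parameter. We will store one dual value per node and describe its load by a flow in a network of size $O(\mu)$.

\paragraph{Challenge 2: errors along the chain.}
Our fast methods find dual solutions that are only nearly maximal. A wrongly deleted edge cannot be restored later, so we need a measure of error that behaves well under unions.

\medskip
Throughout this section we use a linear-time normalization. Nodes and edges of weight zero are deleted in every solution. We then drop from the instance all nodes that meet at most one color, all edges left without nodes, and all unused colors. This preserves $\OPT(\gamma)$, and we may assume that some node remains. Now all weights are positive, every node meets at least two colors, and $n,|E|,k\le\mu$.

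\subsection{Dual solutions as flows}
For $D\subseteq E$ and $y\in\mathbb R_{\ge0}^V$, define
\[
\phi_v(D)=\max\{0,\,2-\kappa_v(D)\},\qquad
\sigma_y(D)=w(D)-\sum_{v\in V}y_v\,\phi_v(D).
\]
The function $\phi_v$ is nondecreasing, and $\phi_v(D)=0$ exactly when $v\in K(D)$. We call $\sigma_y(D)$ the \emph{slack} of $D$, and we call $y$ \emph{feasible} if every $D\subseteq E$ has nonnegative slack. Note that $\sigma_y(\varnothing)=0$ and that slacks can only decrease when $y$ increases.

\begin{observation}
\label{obs:slack}
Let $y\ge0$ and $A,D\subseteq E$.
\begin{enumerate}
\item[(a)] If $y$ is feasible, then $\sigma_y(A\cup D)\le\sigma_y(A)+\sigma_y(D)$.
\item[(b)] If $y$ is feasible and $y_v\le\gamma w(v)$ for all $v$, then $|y|\le\OPT(\gamma)$.
\item[(c)] $w(D)+2\sum_{v\in K(D)}y_v\le2|y|+\sigma_y(D)$.
\end{enumerate}
\end{observation}
\begin{proof}
(a) The function $\min\{2,\kappa_v(D)\}=2-\phi_v(D)$ is a truncated coverage function of $E\setminus D$, so it is submodular in $D$. Hence $\sigma_y$ is submodular, and the claim follows from $\sigma_y(A\cap D)\ge0$.
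(b) For an optimal $D$ we have $\sum_{v\notin K(D)}y_v\le\sum_vy_v\phi_v(D)\le w(D)$ and $\sum_{v\in K(D)}y_v\le\gamma w(K(D))$.
(c) This follows because $\phi_v(D)$ is zero on $K(D)$ and at most 2 elsewhere.
\end{proof}

The network $N(y)$ has a sink $\tau$, a vertex for each node $v$, a vertex for each edge $e$, and a \emph{color vertex} $(v,c)$ for each color $c$ that $v$ meets. Vertex $v$ has supply $2y_v$. The arcs and their capacities are
\[
v\xrightarrow{\;y_v\;}(v,c),\qquad (v,\ell(e))\xrightarrow{\;\infty\;}e\quad(v\in e),\qquad e\xrightarrow{\;w(e)\;}\tau .
\]
A \emph{routing} of $y$ is a flow that sends all supplies to $\tau$. Equivalently, it is a set of values $z_{v,e}\ge0$, for $v\in e$, such that
\begin{align}
\textstyle\sum_{e}z_{v,e}=2y_v\ \text{ and }\ \sum_{e:\,\ell(e)=c}z_{v,e}&\le y_v&&\text{for all $v$ and $c$},\label{eq:node}\\
\textstyle\sum_{v}z_{v,e}&\le w(e)&&\text{for all $e$}.\label{eq:edge}
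\end{align}

\begin{lemma}
\label{lem:cut}
A vector $y\ge0$ is feasible if and only if it has a routing. For any $y\ge0$ and $D_0\subseteq E$, one minimum cut computation minimizes $\sigma_y(D)$ over all $D\supseteq D_0$.
\end{lemma}
\begin{proof}
Add a source with an arc of capacity $2y_v$ to each $v$. Consider the finite cuts whose source side meets $E$ in exactly $D$. Placing $v$ on the sink side costs $2y_v$. Placing it on the source side costs $y_v$ for each of the $\kappa_v(D)$ color vertices that are forced to the sink side. The cheapest such cut therefore has capacity
\[
w(D)+\sum_vy_v\min\{2,\kappa_v(D)\}=2|y|+\sigma_y(D).
\]
The first claim follows from the max-flow min-cut theorem. For the second, add infinite arcs from the source to the vertices of $D_0$.
\end{proof}

\subsection{Ratio 2 for all parameters in almost-linear time}
Assume in this subsection that the weights are integers. Given penalties $\pi\in\mathbb R_{\ge0}^V$ and a feasible $y\le\pi$, the room left for growth is
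\[
\gap(y)=\max\{|y'|-|y| : y\le y'\le\pi,\ y'\text{ feasible}\}.
\]
Increasing $y_v$ requires two equal amounts of new flow through different colors. To express this as a flow problem, we split the colors into two groups and give each group its own copy of the network. The two copies follow the bipartite double cover used for vertex cover~\cite{nt,han}. The splits come from binary labels, as in the isolating cuts method~\cite{lp}.

Give the colors distinct labels of $b=\lceil\log_2k\rceil$ bits. For $j\in[b]$, the problem $\Grow(y,\pi,j)$ is to maximize $|g|$ over vectors $0\le g\le\pi-y$, subject to the following condition. For each $s\in\{0,1\}$ there are nonnegative values $z^s_{v,e}$ and $a^s_{v,e}$, for $v\in e$, such that
\begin{enumerate}
\item[(i)] $z^s$ satisfies~\eqref{eq:node}, and $z^s+a^s$ satisfies~\eqref{eq:edge};
\item[(ii)] $\sum_ea^s_{v,e}=g_v$ for all $v$, and $a^s_{v,e}=0$ unless bit $j$ of $\ell(e)$ equals $s$.
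\end{enumerate}
This is a minimum-cost flow problem with $O(\mu)$ arcs. The network $N(y)$ carries $z^1$. A mirror copy, with arcs reversed and supplies turned into demands, carries $z^0$. The two copies share $\tau$. For each node $v$ we add an arc $v^-\to v^+$ of capacity $\pi_v-y_v$ and cost $-1$, which carries $g_v$. For each $e\ni v$, we add an infinite arc from the mirror copy of $e$ to $v^-$ if bit $j$ of $\ell(e)$ is 0, and from $v^+$ to $e$ otherwise. These arcs carry $a^0$ and $a^1$. All unspecified costs are zero. By Lemma~\ref{lem:cut}, the problem has a solution with $g=0$.

\begin{lemma}
\label{lem:grow}
Let $g$ have the largest value $|g|$ among the optima of $\Grow(y,\pi,j)$ for $j\in[b]$. Then $y+g/2$ is feasible, and $\gap(y)/b\le|g|\le2\,\gap(y)$.
\end{lemma}
\begin{proof}
The values $(z^0+a^0+z^1+a^1)/2$ satisfy~\eqref{eq:edge}, and their sum at $v$ is $2y_v+g_v$. Each color is used by at most one of $a^0$ and $a^1$, so it receives at most $y_v+g_v/2$ from $v$. This is a routing of $y+g/2$, which proves feasibility and the upper bound.

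For the lower bound, let $y'=y+\Delta$ attain $\gap(y)$, and let $z'$ be a routing of $y'$. Set $z_{v,e}=(y_v/y'_v)z'_{v,e}$, or zero if $y'_v=0$. Then $z$ satisfies~\eqref{eq:node} for $y$. The remainders $z'_{v,e}-z_{v,e}$ at $v$ have total $2\Delta_v$, with at most $\Delta_v$ on any color. Lay them out as consecutive half-open subintervals of $[0,2\Delta_v)$, grouped by color. Pair each point $x\in[0,\Delta_v)$ with $x+\Delta_v$. The two points of a pair have different colors.

Fix $j$, and let $g^j_v$ be the measure of the pairs at $v$ whose colors differ in bit $j$. Among these pairs, let $a^s_{v,e}$ be the measure of those whose point with bit $s$ lies in the subinterval of $e$. Then $a^s\le z'-z$, so $g^j$ is a solution of $\Grow(y,\pi,j)$ with $z^0=z^1=z$. Every pair differs in some bit, so $\sum_j|g^j|\ge|\Delta|$.
\end{proof}

Algorithm~\ref{alg:flow} uses this step to make the gap small, and then extends the chain by a set of least slack. It visits only a doubling sequence of parameters. This suffices because of the spare factor on the penalty in~\eqref{eq:lmp}, a factor that has also been exploited for prize-collecting routing~\cite{goemans}. We write $\one$ for the all-ones vector.

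\begin{algorithm}[t]
\caption{Nested 2-approximation for all $\gamma\ge0$}
\label{alg:flow}
\begin{algorithmic}[1]
\Require Normalized \SPECC{} instance with integer weights
\Ensure A chain $D_0\subseteq\dots\subseteq D_q\subseteq E$ and parameters $\gamma_0<\dots<\gamma_q$
\State $B\gets\max\{w(V),w(E)\}$; \ $q\gets\lceil\log_2(2B^2)\rceil$; \ $\theta\gets1/(4nB)$; \ $u\gets\theta/(8nb)$
\State $y\gets0$; \ $D_{-1}\gets\varnothing$
\For{$i=0,\dots,q$}
\State $\gamma_i\gets2^i/B$; \ $\pi_v\gets\gamma_iw(v)$ for all $v$
\Loop
\State Compute $g$ as in Lemma~\ref{lem:grow}
\If{$|g|<4nu$} \textbf{break}
\EndIf
\State $y_v\gets y_v+u\lfloor g_v/(2u)\rfloor$ for all $v$
\EndLoop
\State $D_i\gets$ a minimizer of $\sigma_{y+\theta\one}(D)$ over all $D\supseteq D_{i-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:grid}
For $i=0,\dots,q$, we have $w(D_i)+2\gamma_iw(K(D_i))\le2\,\OPT(\gamma_i)$.
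\end{lemma}
\begin{proof}
By Lemma~\ref{lem:grow}, the vector $y$ stays feasible and at most $\pi$. When $D_i$ is chosen, the same lemma gives $\gap(y)<4nbu=\theta/2$. Since $y$ only increases, induction on $i$ gives
\begin{equation}
\label{eq:invariant}
\sigma_{y+\theta\one}(D_i)\le\sigma_{y+\theta\one}(D_{i-1})\le0 .
\end{equation}

We claim that $\pi_v\le y_v+\theta$ for every $v\in K(D_i)$. Suppose not. Since $\gap(y)<\theta/2$, increasing $y_v$ by $\theta/2$ makes $y$ infeasible. So some set $A$ has $0\le\sigma_y(A)<(\theta/2)\phi_v(A)$, which implies $\phi_v(A)\ge1$ and $\sigma_y(A)<\theta$. Passing from $D_i$ to $D_i\cup A$ increases $\sigma_y$ by less than $\theta$, by Observation~\ref{obs:slack}(a). It increases $\sum_{v'}\phi_{v'}$ by at least 1, because $\phi_v(D_i)=0$. Hence it strictly decreases $\sigma_{y+\theta\one}=\sigma_y-\theta\sum_{v'}\phi_{v'}$. This contradicts the choice of $D_i$.

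Now apply Observation~\ref{obs:slack}(c) to $y+\theta\one$ and Observation~\ref{obs:slack}(b) to $y$. With the claim and~\eqref{eq:invariant}, we get
\[
w(D_i)+2\gamma_iw(K(D_i))\le2|y|+2n\theta\le2\,\OPT(\gamma_i)+\frac1{2B}.
\]
The left side and $2\,\OPT(\gamma_i)$ are both integer multiples of $1/B$, so the last term can be dropped.
\end{proof}

For the running time we use the deterministic algorithm of van den Brand et al.~\cite{brand}. It computes an exact maximum flow or minimum-cost flow in $m^{1+o(1)}$ time on a directed graph with $m$ arcs and polynomially bounded integer demands, capacities, and costs.

\begin{theorem}
\label{thm:flow}
Let $D(\gamma)=\varnothing$ for $\gamma<\gamma_0$. Otherwise let $D(\gamma)=D_i$ for the largest $i$ with $\gamma_i\le\gamma$. The sets $D(\gamma)$ are nested, and
\[
\cost_\gamma(D(\gamma))\le2\,\OPT(\gamma)\qquad\text{for every real }\gamma\ge0.
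\]
For integer weights at most $W$, Algorithm~\ref{alg:flow} solves $O(\log^2k\cdot\log^2(\mu W))$ flow problems with $O(\mu)$ arcs each. If $W\le\mu^{O(1)}$, it runs in deterministic $\mu^{1+o(1)}$ time.
\end{theorem}
\begin{proof}
Nestedness holds by construction. If $\gamma<1/B$, then $\cost_\gamma(\varnothing)<1$ and every other edge set costs at least 1, so $\varnothing$ is optimal. If $\gamma_i\le\gamma<2\gamma_i$, Lemma~\ref{lem:grid} gives
\[
\cost_\gamma(D_i)\le w(D_i)+2\gamma_iw(K(D_i))\le2\,\OPT(\gamma_i)\le2\,\OPT(\gamma).
\]
Finally, $\gamma_q\ge2B$ and $\OPT(\gamma_q)\le w(E)\le B$, so Lemma~\ref{lem:grid} forces $K(D_q)=\varnothing$. The cost of $D_q$ is then independent of $\gamma$, and the bound holds for all $\gamma\ge\gamma_q$.

Each update increases $|y|$ by at least $|g|/2-nu\ge|g|/4\ge\gap(y)/(4b)$. For fixed $\pi$, the gap falls by at least the increase in $|y|$. The gap is at most $B$ when the inner loop starts, and by Lemma~\ref{lem:grow} the loop stops once it is below $2nu$. Each of the $q+1$ phases thus has $O(b\log(B/u))$ iterations with $b$ flow problems each, followed by one minimum cut (Lemma~\ref{lem:cut}). After division by $u$, all demands and finite capacities are integers bounded by $(\mu W)^{O(1)}$. Infinite capacities can be replaced by integers of the same order. The time bound now follows from~\cite{brand}.
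\end{proof}

\subsection{A combinatorial nested \texorpdfstring{$(2+\eps)$}{(2+epsilon)}-approximation}
Our last algorithm needs no flow solver. It maintains a single routing across all parameters and augments it along short paths. The paths are found with the distance labels of Goldberg and Tarjan~\cite{gt} and Ahuja and Orlin~\cite{ao}, cut off at a fixed height as in local flow algorithms~\cite{hrw}. Unlike in those algorithms, each augmentation here uses two paths at once and also changes capacities.

Fix $\eps\in(0,1]$ and parameters $0<\gamma_1<\dots<\gamma_t$. (For $\gamma=0$ the empty edge set is optimal.) After clearing denominators, we assume that all $w(e)$ and $\gamma_iw(v)$ are integers. Let $L=2+\lceil240/\eps^2\rceil$, and multiply all weights by $L\mu$. We start with $y_v=Ld_v$, routed by sending $y_v$ units to each of two edges of different colors at $v$. This is a routing with $y_v\le\gamma_1w(v)$, because $|y|=L\mu$. All flow values will be integers, and $y$ will only increase.

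\paragraph{Levels.}
As usual, each arc of $N(y)$ gives a forward and a backward residual arc. We call a residual arc \emph{open} if its residual capacity is at least 2, so that two paths can share it. Each vertex $a$ has a \emph{level} $\lambda(a)\in\{0,\dots,L\}$, initially zero. We maintain $\lambda(\tau)=0$ and
\begin{equation}
\label{eq:valid}
\lambda(a)\le\lambda(a')+1\qquad\text{for every open arc }a\to a'.
\end{equation}
An open arc is \emph{admissible} if~\eqref{eq:valid} holds with equality. A color $c$ is \emph{full} at $v$ if the arc $v\to(v,c)$ is not open, that is, if it carries at least $y_v-1$ units.

\begin{observation}
\label{obs:full}
At every node $v$, at most two colors are full, and at least two of the arcs $(v,c)\to v$ are open.
\end{observation}
\begin{proof}
Three full colors would give $3(y_v-1)\le2y_v$. If at most one color carried two or more units, then $2y_v\le y_v+d_v-1$. Both contradict $y_v\ge Ld_v$.
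\end{proof}

The algorithm deletes all edges at or above some level. We call a level $j$ \emph{unsafe} for $v$ if
\[
\lambda(v)-1\le j\le\lambda(v)+2,\quad\text{or}\quad j\in\{\lambda(v,c),\lambda(v,c)+1\}\text{ for a color $c$ that is full at $v$},
\]
and \emph{safe} otherwise. Each node has at most eight unsafe levels. The chosen level may differ between parameters, so Algorithm~\ref{alg:comb} restores nestedness by taking unions. It does so only over \emph{checkpoints} at which $|y|$ has grown geometrically, a standard device in incremental approximation~\cite{lin}.

\begin{algorithm}[t]
\caption{Combinatorial nested $(2+\eps)$-approximation}
\label{alg:comb}
\begin{algorithmic}[1]
\Require Scaled instance, parameters $\gamma_1<\dots<\gamma_t$, and the initial $y$, routing, and levels
\Ensure A chain $D_1\subseteq\dots\subseteq D_t\subseteq E$
\For{$i=1,\dots,t$} \Comment{phase $i$}
\For{each $v\in V$}
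\While{$y_v<\gamma_iw(v)$}
\State Let $(v,c)$ and $(v,c')$ be the lowest and second-lowest color vertices of $v$
\If{$\lambda(v,c')=L$} \textbf{break}
\EndIf
\State Follow admissible arcs from $(v,c)$ and $(v,c')$ to get maximal paths $P$ and $P'$
\If{$P$ or $P'$ ends at a vertex $a\ne\tau$}
\State $\lambda(a)\gets\lambda(a)+1$ for one such $a$ \Comment{relabel}
\Else \Comment{augment}
\State Add $\delta$ to $y_v$ and to the flows on $v\to(v,c)$ and $v\to(v,c')$ \label{ln:raise}
\State Push $\delta$ units along $P$ and $\delta$ units along $P'$ \label{ln:push}
\EndIf
\EndWhile
\EndFor
\State Choose $j_i\in\{2,\dots,L-1\}$ to minimize the total $y_v$ of the nodes for which it is unsafe
\State $T_i\gets\{e\in E:\lambda(e)\ge j_i\}$; \ $Y_i\gets|y|$
\EndFor
\State Mark $t$ as a checkpoint; \ $p\gets t$; \ $\eta\gets\eps/4$
\While{some index $p'$ has $(1+\eta)Y_{p'}\le Y_p$}
\State $p\gets$ the largest such $p'$; \ mark $p$ as a checkpoint
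\EndWhile
\State For each $i$, let $i^+$ be the first checkpoint $\ge i$, and set $D_i\gets\bigcup\{T_p: p\le i^+\text{ is a checkpoint}\}$
\end{algorithmic}
\end{algorithm}

In lines~\ref{ln:raise} and~\ref{ln:push}, $\delta$ is the largest integer such that, after both lines, $y_v\le\gamma_iw(v)$ and all residual capacities are nonnegative. Ties between color vertices are broken in the same way as long as no level changes.

\begin{lemma}
\label{lem:paths}
Algorithm~\ref{alg:comb} maintains a routing of $y$ and inequality~\eqref{eq:valid}. Over all phases, it performs $O(\mu L+nt)$ relabels and augmentations.
\end{lemma}
\begin{proof}
A relabeled vertex has no admissible outgoing arc, so relabeling preserves~\eqref{eq:valid}. Its level beforehand is at most $\lambda(v,c')<L$. Each vertex is therefore relabeled at most $L$ times, and the number $R$ of relabels is $O(\mu L)$.

Consider an augmentation at $v$. It preserves flow conservation, and it respects capacities by the choice of $\delta$. Call the following residual arcs \emph{favored}:
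\[
(v,c)\to v,\qquad(v,c')\to v,\qquad v\to(v,c'')\ \text{ for }c''\notin\{c,c'\}.
\]
Line~\ref{ln:raise} adds $\delta$ to the residual capacity of each favored arc and changes no other residual capacity. Line~\ref{ln:push} subtracts at most $2\delta$ from each arc of $P\cup P'$ and adds the same amount to its reverse. The arcs of $P\cup P'$ are open, so $\delta\ge1$.

A newly open arc is either favored or the reverse of an admissible arc. Arcs of the second kind go up one level, so they satisfy~\eqref{eq:valid} and are not admissible. For favored arcs, apply Observation~\ref{obs:full} and~\eqref{eq:valid} just before the augmentation. At least two color vertices of $v$ have level at most $\lambda(v)+1$, so this holds for the two lowest. At most two have level below $\lambda(v)-1$, so $\lambda(v,c'')\ge\lambda(v)-1$ for all $c''\notin\{c,c'\}$. Hence every favored arc satisfies~\eqref{eq:valid}.

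To count augmentations, we first note that favored arcs do not lose residual capacity. Levels strictly decrease along $P$, which starts at the lowest color vertex of $v$. So $P$ visits no further color vertex of $v$. It cannot visit $v$ either, as it would have to leave through one. A favored arc thus gains $\delta$ in line~\ref{ln:raise} and loses at most $\delta$, from $P'$, in line~\ref{ln:push}.

Call a maximal sequence of consecutive augmentations, for the same $i$ and $v$, a \emph{run}. There are at most $nt+R$ runs. During a run the favored arcs stay the same and none of them closes. By Observation~\ref{obs:full}, at most four of them are closed when the run begins. Augmentations therefore create at most $4(nt+R)$ admissible arcs in total. A relabel creates admissible arcs only out of the relabeled vertex, so relabels create $O(\mu L)$ of them in total. Initially there are none.

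By the maximality of $\delta$, each augmentation either reaches $y_v=\gamma_iw(v)$ or leaves an arc of $P\cup P'$ with residual capacity at most 1. The first event occurs at most $nt$ times, and the second destroys an admissible arc. The bound follows.
\end{proof}

Let $y^{(i)}$ denote $y$ at the end of phase $i$. It is feasible by Lemmas~\ref{lem:cut} and~\ref{lem:paths}.

\begin{lemma}
\label{lem:level}
For every $i\in[t]$, each $v\in K(T_i)$ has $y^{(i)}_v=\gamma_iw(v)$, and $\sigma_{y^{(i)}}(T_i)\le 19\,Y_i/(L-2)$.
\end{lemma}
\begin{proof}
Write $y$, $T$, $j$ for $y^{(i)}$, $T_i$, $j_i$, and let $z$ be the routing at the end of the phase. The arcs $(v,\ell(e))\to e$ are always open, so
\begin{equation}
\label{eq:inf}
\lambda(v,\ell(e))\le\lambda(e)+1\qquad\text{for all }v\in e.
\end{equation}
If $y_v<\gamma_iw(v)$, then all but at most one color vertex of $v$ has level $L$. By~\eqref{eq:inf}, the edges at $v$ with these colors have level at least $L-1\ge j$. Hence $v\notin K(T)$, which proves the first claim.

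Let $z_v(T)=\sum_{e\in T}z_{v,e}$. Every $e\in T$ has level at least 2, so the arc $e\to\tau$ is not open. Therefore
\begin{equation}
\label{eq:sat}
w(T)\le\mu+\sum_vz_v(T).
\end{equation}
We show that $z_v(T)\le y_v\phi_v(T)+2d_v$ whenever $j$ is safe for $v$. Call an edge $e\ni v$ \emph{heavy} if $z_{v,e}\ge2$. The other edges carry at most $d_v$ units from $v$ in total. For a heavy edge, both arcs $e\to(v,\ell(e))\to v$ are open, so
\begin{equation}
\label{eq:heavy}
\lambda(e)\le\lambda(v,\ell(e))+1\le\lambda(v)+2 .
\end{equation}

\emph{Case $j\ge\lambda(v)+3$.} By~\eqref{eq:heavy}, no heavy edge is in $T$, so $z_v(T)\le d_v$.

\emph{Case $j\le\lambda(v)-2$.} Let $c$ be one of the $\kappa=\kappa_v(T)$ colors that have an edge at $v$ outside $T$. By~\eqref{eq:inf}, $\lambda(v,c)\le j\le\lambda(v)-2$, so $c$ is full by~\eqref{eq:valid}. In particular $\kappa\le2$. Since $j$ is safe and $j\ge\lambda(v,c)$, we have $j\ge\lambda(v,c)+2$. By~\eqref{eq:heavy}, no heavy edge of color $c$ is in $T$. Each of these $\kappa$ colors carries at least $y_v-1$ units, so
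\[
z_v(T)\le2y_v-\kappa(y_v-1)+d_v\le y_v\phi_v(T)+2d_v .
\]

If $j$ is unsafe for $v$, we use $z_v(T)\le2y_v$. By averaging over the $L-2$ choices of level, the total $y_v$ of these nodes is at most $8Y_i/(L-2)$. Substituting into~\eqref{eq:sat} gives $\sigma_y(T)\le3\mu+16Y_i/(L-2)$. The second claim follows from $Y_i\ge L\mu$.
\end{proof}

The output is represented by the first index at which each edge is deleted and the last index at which each node is deleted.

\begin{theorem}
\label{thm:comb}
For every $\eps\in(0,1]$, Algorithm~\ref{alg:comb} is a nested $(2+\eps)$-approximation for \SPECC. It uses $O(\mu/\eps^4+nt/\eps^2)$ operations in total, on integers with $O(\log(\mu/\eps))$ more bits than the integer inputs $w(e)$ and $\gamma_iw(v)$.
\end{theorem}
\begin{proof}
The sets $D_i$ form a chain by construction. Fix $i$ and let $p=i^+$. The choice of checkpoints and Observation~\ref{obs:slack}(b) give
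\[
Y_p\le(1+\eta)Y_i\le(1+\eta)\,\OPT(\gamma_i).
\]
The values $Y$ at consecutive checkpoints differ by a factor of at least $1+\eta$. Summing over the checkpoints $p'\le p$, Observation~\ref{obs:slack}(a) and Lemma~\ref{lem:level} give
\[
\sigma_{y^{(p)}}(D_i)\le\sum_{p'}\sigma_{y^{(p)}}(T_{p'})\le\sum_{p'}\sigma_{y^{(p')}}(T_{p'})\le\frac{19}{L-2}\cdot\frac{1+\eta}{\eta}\,Y_p .
\]
Every $v\in K(D_i)\subseteq K(T_p)$ has $y^{(p)}_v=\gamma_pw(v)\ge\gamma_iw(v)$. By Observation~\ref{obs:slack}(c),
\[
\cost_{\gamma_i}(D_i)\le2Y_p+\sigma_{y^{(p)}}(D_i)\le\Bigl(2+2\eta+\frac{19(1+\eta)^2}{\eta(L-2)}\Bigr)\OPT(\gamma_i).
\]
Since $\eta=\eps/4\le1/4$ and $L-2\ge240/\eps^2$, the factor in parentheses is at most $2+\eps/2+\eps/2$.

For the running time, each vertex keeps a doubly linked list of its admissible outgoing arcs. Each node $v$ stores the capacity $y_v$ once, keeps a list of its full colors, and keeps its color vertices in $L+1$ buckets by level. Finding $c$, $c'$, $P$, $P'$, and $\delta$ takes $O(L)$ time. An augmentation changes the status only of path arcs, their reverses, and at most four favored arcs, so it also takes $O(L)$ time. Updating the lists after a relabel takes time proportional to the degree of the vertex, or $O(\mu L)$ in total. Choosing $j_i$ takes $O(n+L)$ time per phase. By Lemma~\ref{lem:paths}, all of this takes $O(\mu L^2+ntL)$ time.

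The sets $T_i$ need not be written down. For each edge $e$ and level $j$, record the phase in which $\lambda(e)$ reaches $j$. For each pair $(i,j)$, tabulate the first checkpoint $p\ge i$ with $j_p=j$, which takes $O(tL)$ time in total. Then $O(L)$ lookups find the first checkpoint $p$ with $e\in T_p$, and hence the first $i$ with $e\in D_i$. From these indices, the last $i$ with $v\in K(D_i)$ is found in $O(d_v)$ time.

Finally, $L=O(1/\eps^2)$. Every flow value and every $Y_i$ is an integer bounded by the total scaled edge weight, which gives the bound on the size of the numbers.
\end{proof}

\section{Conclusions}
The best ratio for nested solutions to \SPECC{} is 2, for every number of colors $k\ge2$. It can be attained for all parameters at once in almost-linear time when the weights are polynomially bounded integers, and it can be approached by a combinatorial algorithm in $O(\mu+nt)$ time. Our results are theoretical. We have not implemented the algorithms, and the constant $L$ in Algorithm~\ref{alg:comb} is large, so the local-ratio method of~\cite{syv} may well remain faster in practice.

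Theorem~\ref{thm:lower} leaves two directions open. Its instances contain a large edge, so a smaller ratio may be possible for hypergraphs of bounded rank. It also concerns a single family that is good at every parameter, so it does not exclude a random nested family whose expected ratio at each parameter is below 2.

\section*{AI disclosure statement}
This paper, including its algorithms and proofs, was produced by an AI system.

\end{document}
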